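\documentclass[oneside,a4paper,leqno,11pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\I{\mathbf{1}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\parskip5pt
\title{Exact almost sure rates for the gamma kernel method in ergodic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Rosa and Nogueira (\cite{RN}) proved that the gamma kernel density estimator has the same pointwise limit law for ergodic and for independent data when the sums of the conditional densities have variances of order $n$. We ask whether this condition also gives the almost sure uniform rate of the independent case, and we show that it does not. The standardized maximal deviation is equivalent to $\sqrt{\log(1/h_n)}$ in probability, but an almost sure bound $O(r_n)$ holds for all such processes if and only if $\sum \log n/(n r_n^2)$ converges. We also find the exact moment condition that restores the law of the logarithm. Finally, we show that weights decreasing linearly in time remove a factor $\sqrt{\log n}$, and that the weighted estimator has the best almost sure rate among all estimators. This optimal rate is slower than the one for independent data.

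\section{Introduction}\label{Sec1}

Density estimators built from a fixed symmetric kernel are biased near the endpoints of the support. For non-negative data, Chen (\cite{Chen}) proposed to smooth with a gamma density whose shape depends on the target point. For independent observations, Shi and Song (\cite{ShiSong}) obtained limit laws and almost sure uniform rates for this method, Funke and Hirukawa (\cite{FH}) gave further uniform rates, and Ouimet (\cite{Ouimet}) studied its minimax properties. Away from the origin, the estimator with bandwidth $h_n$ resembles an ordinary kernel estimator with window $\sqrt{h_n}$. The standardized maximal deviation of the latter is almost surely equivalent to $\sqrt{\log(1/h_n)}$, by the law of the logarithm of Stute (\cite{Stute}); see also Gin\'e and Guillou (\cite{GG}). For twice differentiable densities this leads to the uniform rate $(\log n/n)^{2/5}$, which is optimal (Khas'minskii (\cite{Khas})).

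The same order is known under mixing assumptions (see, for instance, Zhao and Lin (\cite{ZhaoLin})). A second line of work, which goes back to Gy\"orfi (\cite{Gyorfi}), replaces mixing by ergodicity and by the existence of the conditional density $g_t$ of $X_t$ given the past. If $f$ is the marginal density, the stochastic error is then the sum of a martingale and of a smoothed version of
$$H_n=\sum_{t=1}^n (g_t-f).$$
Building on Wu (\cite{Wu}) and Chaubey et al.\ (\cite{CLS}), Rosa and Nogueira (\cite{RN}) isolated the hypothesis
\begin{equation}\tag{H8}
\sup_{y\geq0}\,E\big(H_n(y)^2\big)=O(n).
\end{equation}
Under it they recovered the central limit theorems of Shi and Song, with unchanged variances. They also proved uniform consistency, but without a rate. The closest result on rates known to us is that of Wu, Huang and Huang (\cite{WHH}) for convolution kernels. They reach the order of the independent case by also imposing dependence conditions on the derivatives of the conditional densities, which control $\sup_y|H_n(y)|$.

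In this paper we determine what (H8) gives for the uniform error. The law of the logarithm remains true in probability. Almost surely, the error may be larger by a factor of more than $\sqrt{\log n}$, and an integral test describes all the valid bounds. We treat at the same time every stronger hypothesis in which the second moment of $H_n(y)/\sqrt n$ is replaced by a moment $u^2L(u)$. Such a hypothesis guarantees the almost sure law of the logarithm exactly when $\sum 1/(nL(n))<+\infty$. No smoothness of the conditional densities is needed.

It is then natural to ask whether the loss is due to the estimator or to the model. Most of it is due to the estimator, and disappears when the observations receive linearly decreasing weights. We prove that no estimator avoids the remaining part. Thus, under (H8), the optimal almost sure rate differs from the classical one, and the usual equally weighted estimator does not attain it. To our knowledge these results are new, and have no known counterpart for convolution kernels.

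Several ideas in the proofs are borrowed. The extra logarithm, the logarithmic profile that produces it, and its removal by Ces\`aro means come from the work of Rademacher, Menshov and Kaczmarz on orthogonal series (see Kashin and Saakyan (\cite{KS})). Almost sure bounds for stationary sums, close to the case $L=1$ of Lemma \ref{max} below, were studied by Cuny (\cite{Cuny}). Superposing components that live on lacunary time scales is a standard source of stationary counterexamples (see Durieu and Voln\'y (\cite{DV})). Our lower bound for the martingale part imitates the analysis of the random energy model of Derrida (\cite{Derrida}).

Section \ref{Sec2} contains the notations and hypotheses, and section \ref{Sec3} the theorems and some comments. The proofs are in section \ref{Sec4}, followed by the lemmas that they use.

\section{Assumptions and notations}\label{Sec2}

Let $\{(X_t,Y_t),\,t\in\Z\}$ be a strictly stationary ergodic process with values in $[0,+\infty[^2$. Put $\F_t=\sigma\{(X_s,Y_s),\,s\leq t\}$ and let $f$ be the density of $X_t$. We keep the responses $Y_t$ so as to have the same setting as \cite{RN}. The gamma kernel and the density estimator are
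$$K_{x,h}(y)=\frac{y^{x/h}\,e^{-y/h}}{h^{x/h+1}\,\Gamma(x/h+1)}\ \ (y\geq0),\qquad D_n(x)=\frac1n\sum_{t=1}^nK_{x,h_n}(X_t).$$
We also consider the weighted estimator
$$\widetilde D_n(x)=\frac{2}{n(n+1)}\sum_{t=1}^n(n+1-t)\,K_{x,h_n}(X_t),$$
which has the same expectation. Fix $\Delta=[a,b]$ with $0<a<b$. The standardized maximal deviation is
$$M_n=\sup_{x\in\Delta}\left(\frac{2n\sqrt{\pi x h_n}}{f(x)}\right)^{1/2}\big|D_n(x)-E(D_n(x))\big|,$$
and $\widetilde M_n$ is given by the same formula with $\widetilde D_n$ in place of $D_n$.

Throughout, $L:[0,+\infty[\,\to[1,+\infty[$ is a non-decreasing function. The sequence $r_n=r(n)$ is positive and non-decreasing, with
$$\liminf_{n\to+\infty}\frac{r_n}{\sqrt{\log n}}>0\qquad\text{and}\qquad r_n=n^{o(1)}.$$
We use the following assumptions.
\begin{enumerate}
\item[(A1)] $X_t$ has a conditional density $g_t$ given $\F_{t-1}$. We take a jointly measurable version which is stationary in $t$.
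\item[(A2)] $f$ is bounded and Lipschitz on $[0,+\infty[$, and positive on $\Delta$.
\item[(A3)] $h_n=n^{-\alpha+o(1)}$ for some $\alpha\in\,]0,2[$.
\item[(A4)] (A3) holds, and $h_{\lfloor sn\rfloor}/h_n\to s^{-\alpha}$ locally uniformly in $s>0$.
\item[(V$_L$)] $\displaystyle\sup_{n\geq1}\,\sup_{y\geq0}\,E\left(\frac{H_n(y)^2}{n}\,L\!\left(\frac{|H_n(y)|}{\sqrt n}\right)\right)<+\infty$.
\end{enumerate}
Condition (V$_L$) implies (H8), and coincides with it when $L=1$.

Our counterexamples belong to a much smaller class. Let $\mathcal P_L$ be the set of processes satisfying (A1), (A2) and (V$_L$) for which:
\begin{itemize}
\item $X_t$ is a fixed function of the present and past of an i.i.d.\ sequence;
\item the $Y_t$ are i.i.d., uniform on $[0,1]$ and independent of $(X_t)$;
\item the $g_t$ are continuous on $\R$, bounded by a constant and supported in a fixed compact set, and $f$ is of class $C^2$ on $\R$.
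\end{itemize}

\section{Main results}\label{Sec3}

\subsection{Almost sure behaviour of the maximal deviation}

\begin{theorem}\label{test}
Consider the series
\begin{equation}\label{S1}
\sum_{n\geq1}\frac{\log n}{n\,r_n^2\,L(n)}.
\end{equation}
\begin{enumerate}
\item[a)] If it converges, then (A1), (A2), (A3) and (V$_L$) imply that $M_n=O(r_n)$ a.s.
\item[b)] If it diverges and (A4) holds, there is a process in $\mathcal P_L$ such that
$$\limsup_{n\to+\infty}\frac{M_n}{r_n}=+\infty\quad a.s.$$
\end{enumerate}
\end{theorem}

\begin{theorem}\label{lawlog}
Suppose that the bandwidth satisfies (A4).
\begin{enumerate}
\item[a)] Under (A1), (A2) and (H8), $M_n/\sqrt{\log(1/h_n)}\to1$ in probability.
\item[b)] This convergence is almost sure for all processes satisfying (A1), (A2) and (V$_L$) if and only if
$$\sum_{n\geq1}\frac1{n\,L(n)}<+\infty.$$
When the series diverges, the upper limit is a.s.\ infinite for some process in $\mathcal P_L$.
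\end{enumerate}
\end{theorem}

\subsection{The optimal almost sure rate}

The next two results are governed by the series
\begin{equation}\label{S2}
\sum_{n\geq1}\frac{1}{n\,r_n^2\,L(n)}.
\end{equation}

\begin{theorem}\label{taper}
Assume (A1), (A2) and (V$_L$), and suppose that (\ref{S2}) converges. Under (A3) we have $\widetilde M_n=O(r_n)$ a.s. In particular, if $f$ has a bounded second derivative and $h_n=(r_n^2/n)^{2/5}$, then
$$\sup_{x\in\Delta}|\widetilde D_n(x)-f(x)|=O\big((r_n^2/n)^{2/5}\big)\quad a.s.$$
\end{theorem}

\begin{theorem}\label{lower}
Suppose that (\ref{S2}) diverges. For each $n$, let $\widehat f_n(x)$ be any measurable function of $x$ and $\{(X_t,Y_t)\}_{t=1}^n$. Then there is a process in $\mathcal P_L$ such that
$$\limsup_{n\to+\infty}\ (n/r_n^2)^{2/5}\,\sup_{x\in\Delta}|\widehat f_n(x)-f(x)|=+\infty\quad a.s.$$
\end{theorem}

\subsection{Comments on the assumptions and the rates}

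Under (H8), and for a density with bounded second derivative, the theorems and Remark \ref{band} give the following almost sure uniform rates.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Estimator & Rate & Guaranteed if and only if\\ \hline
$D_n$, best bandwidth in (A4) & $\big((\log n)^2(\log\log n)^{\gamma}/n\big)^{2/5}$ & $\gamma>1$\\
best estimator, e.g.\ $\widetilde D_n$ & $\big(\log n\,(\log\log n)^{\gamma}/n\big)^{2/5}$ & $\gamma>1$\\ \hline
\end{tabular}
\end{center}
Under (V$_L$), the classical rate $(\log n/n)^{2/5}$ can be guaranteed for $D_n$ if and only if $\sum1/(nL(n))$ converges. It can be guaranteed for some estimator if and only if $\sum1/(n\log n\,L(n))$ converges.

For a process in $\mathcal P_L$, the averages of $g_t$ and of $g_t^2$ converge uniformly a.s., by the ergodic theorem in $C_0(\R)$. With a bounded response function $\Phi$, such a process therefore satisfies all the hypotheses (H1) to (H8) of \cite{RN}, together with the additional one in their central limit theorem for $D_n$. Since $(Y_t)$ is independent of $(X_t)$, the density $g_t$ is also the conditional density given the past of $(X_t)$ alone. The counterexamples thus use no hidden variables.

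The positive results require neither continuity nor boundedness of $g_t$. To obtain a sufficient condition, put $P_s=E(\cdot\mid\F_s)-E(\cdot\mid\F_{s-1})$, and suppose that $g_t(y)-f(y)=\sum_{j\geq1}P_{t-j}g_t(y)$ and $\sup_y\sum_j\|P_0g_j(y)\|_{L^p}<+\infty$ for some $p>2$. This is a condition of the type introduced by Wu (\cite{Wu}). By Burkholder's inequality it implies (V$_L$) with $L(u)=\max(1,u)^{p-2}$, and hence the almost sure law of the logarithm.

The loss of rate cancels in the ratio that defines the regression estimator (Remark \ref{reg}). We do not treat intervals containing the origin, or bandwidths outside the range (A3).

\section{Appendix}\label{Sec4}

We first fix the decomposition used in the upper bounds and the family of processes used in the lower bounds. The letters $c$ and $C$ denote positive constants that may change from line to line, and all estimates are meant for large $n$.

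Write $h=h_n$ and $\lambda=\lambda_n=\sqrt{\log(1/h_n)}$. Under (A3) we can fix $\kappa\in\,]0,1/6[$ such that
\begin{equation}\label{kappa}
n^{\kappa}\leq h_n^{-1/4}\leq n^{1/2-2\kappa}.
\end{equation}
Set $\|H\|_*^2=\int_0^{+\infty}H(y)^2e^{-y}\,dy$ and
$$\phi_{x,h}=\left(\frac{2\sqrt{\pi xh}}{f(x)}\right)^{1/2}K_{x,h},\qquad \phi_x=\phi_{x,h_n}.$$
For a function $\psi$ and weights $w=(w_1,\ldots,w_n)$, let
$$S_n(\psi,w)=\frac1{\sqrt n}\sum_{t=1}^nw_t\left(\psi(X_t)-\int\psi\,g_t\right).$$
We write $S_n(\psi)$ when all the weights equal $1$, and we put $\widetilde w_t=2(n+1-t)/(n+1)$. Define
\begin{align*}
W_n&=\sup_{x\in\Delta}|S_n(\phi_x)|,& B_n&=\frac1{\sqrt n}\sup_{x\in\Delta}\left|\int\phi_xH_n\right|,\\
\widetilde W_n&=\sup_{x\in\Delta}|S_n(\phi_x,\widetilde w)|,& \widetilde B_n&=\frac2{(n+1)\sqrt n}\sup_{x\in\Delta}\left|\sum_{s=1}^n\int\phi_xH_s\right|.
\end{align*}
Then
\begin{equation}\label{dec}
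|W_n-B_n|\leq M_n\leq W_n+B_n,\qquad \widetilde M_n\leq\widetilde W_n+\widetilde B_n.
\end{equation}

\noindent{\it Pulse trains.} Let $\Delta'$ be the middle third of $\Delta$. Let $\beta$ be a $C^\infty$ function supported in $[-1,1]$, with $0\leq\beta\leq1=\beta(0)$. A pulse train has four parameters: an integer length $m\geq64$, a probability $p\in\,]0,1]$, a width $\ell\leq(b-a)/3$, and a profile $\rho:\Z\to[0,+\infty[$ vanishing outside $\{1,\ldots,m-1\}$.

Each time $\tau\in\Z$ is a \emph{candidate} with probability $p/m$ and has a \emph{location} $x_\tau$ uniform on $\Delta'$. These variables are all independent, and we call them the \emph{marks} of the train. A candidate $\tau$ is \emph{selected} if none of $\tau-m,\ldots,\tau-1$ is a candidate. The train is the stationary sequence of functions
$$V_t(y)=\sum_{\tau\ \mathrm{selected}}\rho(t-\tau)\,\beta\!\left(\frac{y-x_\tau}{\ell}\right).$$
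It depends only on the marks at times before $t$. Selected times are more than $m$ apart, so at most one of them contributes to $V_t$, and at most one to $V_t-V_{t-1}$.

\noindent{\it The processes.} Put $T=b+1$. Let $q$ be a $C^\infty$ density with compact support in $]0,T[$ and positive on $\Delta$, and let $q_0=\min(1,\frac14\min_\Delta q)$. Take independent variables $Z_t$, $U_t$, $Y_t$, $t\in\Z$, where $Z_t$ has density $q$ and $U_t$, $Y_t$ are uniform on $[0,1]$.

Since $Z_t$ has no atoms, it can be mapped to an infinite sequence of independent uniform variables. We use these as the marks at time $t$ of countably many independent trains $V^i$, $i\in I\subset\N$, with parameters $m_i,p_i,\ell_i,\rho_i$. Let $d^*$ be a non-random $C^2$ function supported in $\Delta$, with $0\leq d^*\leq q_0$. Define
\begin{equation}\label{proc}
\begin{gathered}
d_t=d^*+\sum_{i\in I}(V^i_t-V^i_{t-1}),\\
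X_t=\begin{cases}Z_t,&\text{if }\ U_t\,q(Z_t)\leq \frac12q(Z_t)+d_t(Z_t),\\ Z_t+T,&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
By Lemma \ref{class}, this process belongs to $\mathcal P_L$ provided that
\begin{equation}\label{C1}
\sum_{i\in I}\max_j|\rho_i(j)-\rho_i(j-1)|\leq q_0
\end{equation}
and that, for all $i\in I$ and $n\geq1$,
\begin{equation}\label{C2}
\frac{p_i\ell_i}{m_i}\sum_{j\in\Z}\big(\rho_i(j+n)-\rho_i(j)\big)^2\leq\frac{Cn}{L(m_i^2)}\,\min\left\{\frac n{m_i'},\,1,\,\frac{m_i}n\right\}.
\end{equation}
Here the $m_i'$ are any numbers with $1\leq m_i'\leq m_i$ and $m_k'\geq2m_i$ for $k>i$.

\noindent{\it Choice of the probabilities.} If $\pi_i>0$ and $\sum_{i\geq1}\pi_i=+\infty$, there are a set $I$ and numbers $p_i\in\,]0,1]$ and $\omega_i\in[1,i]$, $i\in I$, such that
\begin{equation}\label{choice}
\sum_{i\in I}p_i=+\infty,\qquad\omega_i\to+\infty,\qquad p_i\,\omega_i^2\leq\pi_i,\qquad\pi_i\geq i^{-2}.
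\end{equation}
Indeed, take $I=\{i:\pi_i\geq i^{-2}\}$, $\omega_i^2=1+\sum_{k\in I,\,k<i}\min(\pi_k,1)$ and $p_i=\min(\pi_i,1)/\omega_i^2$, and apply the Abel--Dini theorem. Removing finitely many elements of $I$ preserves (\ref{choice}). We do so whenever a condition holds only for large $i$, or a convergent sum over $I$ has to be small.

\subsection{Proofs of main results}

\subsubsection{Proof of Theorem \ref{test}}

a) We have $W_n=O(\sqrt{\log n})$ a.s.\ by Lemma \ref{mart}, and $B_n=o(r_n)$ a.s.\ by Lemma \ref{drift} a). The result follows from (\ref{dec}).

\noindent b) Let $m_i=2^{2^i}$. The sum of $(\log n)/n$ over $m_i<n\leq m_{i+1}$ is of exact order $4^i$. As $r^2L$ is non-decreasing,
\begin{equation}\label{cond}
\text{(\ref{S1}) converges}\quad\Longleftrightarrow\quad\sum_i\frac{4^i}{r(m_i)^2L(m_i)}<+\infty.
\end{equation}
Since $m_i^2=m_{i+1}$, we may apply (\ref{choice}) to $\pi_i=4^i/\big(r(m_i^2)^2L(m_i^2)\big)$. The numbers $a_i=\omega_i2^{-i}r(m_i^2)$ then satisfy
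$$a_i\leq i^2,\qquad p_i\,a_i^2\,L(m_i^2)\leq1.$$
In (\ref{proc}) we take $d^*=0$, $\ell_i=\sqrt{h_{m_i}}$, $m_i'=m_i^{1-\kappa}$ and
$$\rho_i(j)=a_i\sqrt{\frac{m_i}{\ell_i}}\ \mu_i\!\left(j-\frac{m_i}2\right),\qquad\mu_i(j)=\log^+\frac{m_i/2}{\max(|j|,m_i')}.$$
The increments of $\mu_i$ are at most $1/m_i'$ in absolute value. By (\ref{kappa}), those of $\rho_i$ are at most $i^2m_i^{-\kappa}$, which gives (\ref{C1}). Condition (\ref{C2}) reduces to
\begin{equation}\label{besov}
\sum_j\big(\mu_i(j+n)-\mu_i(j)\big)^2\leq C\min\{n^2/m_i',\ n,\ m_i\}.
\end{equation}
The first bound follows from $\sum_j(\mu_i(j+1)-\mu_i(j))^2\leq C/m_i'$ and Minkowski's inequality. The third follows from $\sum_j\mu_i(j)^2\leq Cm_i$. For the second, note that $\mu_i(j)$ is a $1$-Lipschitz function of $\log\max(|j|,1)$. The terms with $|j|>2n$ are therefore at most $Cn^2/j^2$, and the others add up to at most
$$4\sum_{|j|\leq3n}\log^2\frac{3n}{\max(|j|,1)}\leq Cn.$$
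This proves (\ref{besov}), so the process belongs to $\mathcal P_L$.

Let $E_i$ be the event that train $i$ has exactly one candidate $\tau$ in $]-m_i,m_i]$ and that $\tau>0$. These events are independent, and
$$P(E_i)=p_i(1-p_i/m_i)^{2m_i-1}\geq p_i/16.$$
Hence infinitely many of them occur, a.s.

On $E_i$, put $n=\tau+m_i/2$ and $x=x_\tau$. Then $\tau$ is selected, $V_0^i=0$, and $m_i/2<n\leq3m_i/2$. By (A4), $\sqrt{h_n}$ is of exact order $\ell_i$. Lemma \ref{kernel} a) yields $\int\phi_x(y)\beta((y-x)/\ell_i)\,dy\geq c\sqrt{\ell_i}$, whence
\begin{equation}\label{peak}
\frac1{\sqrt n}\int\phi_x\,(V_n^i-V_0^i)\geq c\,a_i\,\mu_i(0)\geq c\,a_i2^i\geq c\,\omega_i\,r_n.
\end{equation}
The other trains cannot cancel this term. In the norm of $L^2(dy)$,
\begin{align*}
\sum_{k<i}\|V_n^k-V_0^k\|&\leq C\sum_{k<i}k^2\sqrt{m_k}\,\log m_k=m_i^{1/4+o(1)},\\
\sum_{k>i}\|V_n^k-V_0^k\|&\leq Cn\sum_{k>i}k^2m_k^{\kappa-1/2}=m_i^{2\kappa+o(1)}.
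\end{align*}
Both bounds are $o(\sqrt n)$, and $\|\phi_x\|\leq C$. The part of $\int\phi_xH_n$ over $[T,+\infty[$ tends to zero, by Lemma \ref{kernel} a) and because $|H_n|\leq Cn$. Using the formula for $H_n$ in Lemma \ref{class}, we conclude from (\ref{peak}) that $\limsup B_n/r_n=+\infty$ a.s. As $W_n=O(r_n)$ a.s.\ by Lemma \ref{mart}, (\ref{dec}) completes the proof.

\subsubsection{Proof of Theorem \ref{lawlog}}

By Lemma \ref{exact}, $W_n/\lambda_n\to1$ a.s. Under (H8), the bounds (\ref{loc2}) below show that $B_n\leq C\|H_n\|_*/\sqrt n$, which is bounded in probability. With (\ref{dec}), this proves a).

Now take $r_n=\sqrt{\log(n+1)}$, so that (\ref{S1}) converges if and only if $\sum1/(nL(n))$ does. In that case $B_n=o(\lambda_n)$ a.s.\ by Lemma \ref{drift} a). Otherwise Theorem \ref{test} b) applies.

\subsubsection{Proof of Theorem \ref{taper}}

The first assertion follows from (\ref{dec}), Lemma \ref{drift} b) and Lemma \ref{mart}. The density $K_{x,h}$ has mean $x+h$ and variance $xh+h^2$, so Taylor's formula shows that the bias is $O(h_n)$ uniformly on $\Delta$. The total error is therefore $O(h_n+r_nn^{-1/2}h_n^{-1/4})$ a.s. The two terms are equal for $h_n=(r_n^2/n)^{2/5}$, and this bandwidth satisfies (A3).

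\subsubsection{Proof of Theorem \ref{lower}}

We arrange that a bump seen throughout the sample is as likely to be a part of $f$ as to be a pulse that began before the first observation.

\noindent{\it The trains.} Let $m_j=m_j'=2^j$ and $\pi_j=1/\big(r(m_j^2)^2L(m_j^2)\big)$. By Cauchy's condensation test, $\sum\pi_j=+\infty$, and we apply (\ref{choice}). Put
$$\theta_j=\left(\frac{r(m_j^2)^2}{m_j}\right)^{1/5},\qquad\ell_j=\omega_j\theta_j,\qquad e_j=\sqrt{\omega_j}\,\theta_j^2,$$
and take the profile $\rho_j(t)=e_j\,(\min(t,m_j-t))^+$. For $j\in I$ we have $\theta_j^5\leq j^22^{-j}$, so we may assume that
\begin{equation}\label{small}
\sum_{j\in I}e_j\leq q_0,\qquad\sum_{j\in I}j\,\ell_j\leq|\Delta'|/16.
\end{equation}
Thus (\ref{C1}) holds. Since $m_je_j^2\ell_j=\omega_j^2r(m_j^2)^2$, the left-hand side of (\ref{C2}) is at most
$$Cp_j\ell_je_j^2\min(n,m_j)^2\leq\frac{C\min(n,m_j)^2}{m_j\,L(m_j^2)}.$$
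So (\ref{C2}) holds too, and every admissible $d^*$ gives a process in $\mathcal P_L$.

\noindent{\it A random choice of $d^*$.} Let $\mathcal C_j$ be the block formed by the marks of train $j$ at the times in $]-2m_j,0]$. Let $(\mathcal C_j')$ be a copy of $(\mathcal C_j)$, independent of all the other variables. A block of level $j$ is \emph{empty} if it has no candidate. It is \emph{active} if it has exactly one candidate and this candidate lies in $]-m_j/4,0]$. The location of an active block is that of its candidate.

A point $z$ is \emph{free at level $j$} if $|z-z'|>\ell_j+\ell_k$ whenever $k<j$ and $z'$ is the location of an active block $\mathcal C_k$ or $\mathcal C_k'$. By (\ref{small}), the free points fill at least half of $\Delta'$. Define
$$d^*(y)=\sum_je_j\,\beta\!\left(\frac{y-z_j'}{\ell_j}\right),$$
where the sum runs over those $j$ for which $\mathcal C_j'$ is active and its location $z_j'$ is free at level $j$. The terms have disjoint supports and $e_j/\ell_j^2=\omega_j^{-3/2}\to0$, so the series converges in $C^2$. Hence $d^*$ is admissible for every value of $(\mathcal C_j')$.

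Call the level $j$ \emph{ambiguous} if
\begin{itemize}
\item one of $\mathcal C_j$, $\mathcal C_j'$ is empty;
\item the other is active, with a location $z_j$ that is free at level $j$;
\item train $j$ has no candidate in $[1,m_j/4]$.
\end{itemize}
Given all the marks and blocks of lower levels, this has probability at least $cp_j$. By L\'evy's conditional Borel--Cantelli lemma, there are a.s.\ infinitely many ambiguous levels.

\noindent{\it Exchange of the blocks.} The sample depends on $(Z_t)_{t\leq0}$ only through the marks. We may thus generate each pair $(\mathcal C_j,\mathcal C_j')$ by drawing two independent blocks and ordering them with an independent fair coin $\sigma_j$. The free points, the ambiguous levels and the $z_j$ do not depend on the coins. We condition on everything except the coins of the ambiguous levels, which remain independent and fair.

Let $k$ be ambiguous and $1\leq t\leq m_k/4$. The total contribution of level $k$ to $d_t$ is $e_k\beta((\cdot-z_k)/\ell_k)$ for both values of $\sigma_k$. Indeed, if $\mathcal C_k'$ is the active block, this function is a term of $d^*$ and $V_t^k=V_{t-1}^k=0$. If $\mathcal C_k$ is the active block, its candidate $\tau$ is selected and $1\leq t-\tau<m_k/2$. The function is then $V_t^k-V_{t-1}^k$, and $d^*$ has no term of level $k$.

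Consequently, if $j$ is ambiguous and $n=m_j/4$, the first $n$ observations depend only on the coins $\sigma_k$ with $k<j$. On the other hand, by the definition of free points, no term of $d^*$ of a level other than $j$ has $z_j$ in its support. So $f(z_j)$ equals $\frac12q(z_j)$ or $\frac12q(z_j)+e_j$, according to the value of $\sigma_j$. The event
\begin{equation}\label{err}
|\widehat f_n(z_j)-f(z_j)|\geq e_j/2
\end{equation}
is therefore determined by the coins $\sigma_k$ with $k\leq j$, and has probability at least $1/2$ given those with $k<j$. By L\'evy's lemma again, (\ref{err}) occurs a.s.\ for infinitely many $j$.

Finally, $e_j\geq c\sqrt{\omega_j}\,(r_n^2/n)^{2/5}$ and $\omega_j\to+\infty$. By Fubini's theorem, the conclusion of the theorem holds for almost every fixed value of $(\mathcal C_j')$. Any such value gives the required process.

\subsection{Auxiliary results}

In Lemmas \ref{kernel} to \ref{exact} we assume (A1), (A2), (A3) and (V$_L$), where $L=1$ is allowed. A function $\psi$, depending on $n$, is called \emph{localized} if
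\begin{equation}\label{loc}
|\psi(y)|\leq Ch^{-1/4}\exp\big(-c|y-x|/\sqrt h\big),\qquad y\geq0,
\end{equation}
for some $x\in\Delta$. For a family of functions, the constants must be the same for all members and all $n$. By the Cauchy--Schwarz inequality, a localized function satisfies
\begin{equation}\label{loc2}
\int|\psi|\leq Ch^{1/4},\qquad\int|\psi H|\leq C\|H\|_*,\qquad\int\psi^2|H|\leq Ch^{-1/4}\|H\|_*.
\end{equation}

\begin{lemma}\label{kernel}
The following hold uniformly in $x,x'\in\Delta$.
\begin{enumerate}
\item[a)] The functions $\phi_x$ are localized. For each $A>0$ there is $c>0$ such that $\phi_x(y)\geq ch^{-1/4}$ when $|y-x|\leq A\sqrt h$.
\item[b)] $\int\phi_x^2f\to1$. For each $\eps>0$ there is $\delta\in\,]0,1/2[$ such that $\int(\phi_{x,h}-\phi_{x',h'})^2f\leq\eps$ whenever $h\leq\delta$, $|x-x'|\leq\delta\sqrt h$ and $|h'/h-1|\leq\delta$.
\item[c)] $\sup_y|\phi_x(y)-\phi_{x'}(y)|\leq Cn^3|x-x'|$.
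\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Lambda(s)=s-1-\log s$. Stirling's formula gives
$$K_{x,h}(y)=\frac{1+O(h)}{\sqrt{2\pi xh}}\,\exp\left(-\frac xh\,\Lambda\!\left(\frac yx\right)\right),$$
where the term $O(h)$ does not depend on $y$. As $\Lambda(s)\geq c\min\{(s-1)^2,|s-1|\}$, we get (\ref{loc}). Moreover,
$$h^{1/4}\phi_{x,h}(x+z\sqrt h)\longrightarrow f(x)^{-1/2}(\pi x)^{-1/4}e^{-z^2/(2x)},$$
uniformly for $x\in\Delta$ and bounded $z$. This proves a), and b) follows by dominated convergence in the variable $z$.

For c), we have $\partial_xK_{x,h}(y)=h^{-1}K_{x,h}(y)(\log(y/x)+O(h))$, and $|\log s|e^{-\Lambda(s)}$ is bounded. Hence $|\partial_xK_{x,h}(y)|\leq Ch^{-3/2}\leq Cn^3$, as in \cite{RN}. The factor $x^{1/4}f(x)^{-1/2}$ is Lipschitz on $\Delta$.
\end{proof}

Put $H_0=0$ and $H_{s,t}=H_t-H_s$. For a truncation level $u\geq0$ and $0\leq s<t$, let
$$\xi_{s,t}=\left\|\frac{H_{s,t}}{\sqrt{t-s}}\ \I_{\{|H_{s,t}|>u\sqrt{t-s}\}}\right\|_*.$$
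By stationarity and (V$_L$),
\begin{equation}\label{xi}
E(\xi_{s,t}^2)\leq C/L(u).
\end{equation}

\begin{lemma}\label{max}
For each $u\geq0$ there are random functions $G_n\geq0$ such that $|H_n|\leq3u\sqrt n+G_n$ and
$$P\left(\max_{n\leq2^J}\frac{\|G_n\|_*^2}{n}>v\right)\leq\frac{CJ^2}{v\,L(u)},\qquad J\geq1,\ v>0,$$
with $C$ independent of $u$, $v$ and $J$. In particular, the event
$$\Omega_n=\left\{\max_{s\leq n}\|H_s\|_*\leq n^{1/2+\kappa}\right\}$$
occurs a.s.\ for all large $n$.
\end{lemma}

\begin{proof}
Let $2^k\leq n<2^{k+1}$. Telescoping the averages $2^{-l}\sum_{0\leq i<2^l}H_{n+i}$ over $l=0,\ldots,k$, we find
$$H_n=2^{-k}\sum_{0\leq i<2^k}H_{n+i}-\sum_{0\leq l<k}2^{-l-1}\sum_{0\leq i<2^l}H_{n+i,\,n+i+2^l}.$$
Split each increment $H_{s,t}$ on the right at the level $u\sqrt{t-s}$. The lower parts contribute at most $u\sqrt{2n}+\frac u2\sum_{l<k}2^{l/2}\leq3u\sqrt n$. Let $G_n$ be the absolute value of the rest. By the Cauchy--Schwarz inequality,
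$$\|G_n\|_*\leq\Bigg(3\sum_{t=n}^{2n-1}\xi_{0,t}^2\Bigg)^{1/2}+\sum_{0\leq l<k}\Bigg(\sum_{t=n}^{2n-1}\xi_{t,t+2^l}^2\Bigg)^{1/2}.$$
Put $F_t=\sum_{0\leq l<J}\xi_{t,t+2^l}^2$. A further use of the same inequality gives
$$\max_{n\leq2^J}\frac{\|G_n\|_*^2}n\leq12\sum_{t=1}^{2^{J+1}}\frac{\xi_{0,t}^2}t+4J\,\sup_{N\geq1}\frac1N\sum_{t=0}^{N-1}F_t.$$
By (\ref{xi}), the first sum and $F_0$ have expectations at most $CJ/L(u)$. We apply Markov's inequality to the first term. To the second we apply the maximal ergodic inequality: for a non-negative stationary sequence, $P(\sup_NN^{-1}\sum_{t<N}F_t>z)\leq E(F_0)/z$.

The last assertion follows from the Borel--Cantelli lemma, on taking $u=0$ and $v=2^{\kappa J}$.
\end{proof}

\begin{lemma}\label{drift}
a) If (\ref{S1}) converges, then $B_n=o(r_n)$ a.s.

\noindent b) If (\ref{S2}) converges, then $\widetilde B_n=o(r_n)$ a.s.
\end{lemma}

\begin{proof}
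a) Let $m_i=2^{2^i}$ and fix an integer $k$ with $2^{-k}\leq\kappa$. For $m_i<n\leq m_{i+1}$ we use Lemma \ref{max} with $J=2^{i+1}$ and $u=m_{i-k}$. Then $uh_n^{1/4}\leq1$ by (\ref{kappa}), and (\ref{loc2}) gives $B_n\leq C+C\|G_n\|_*/\sqrt n$. For each $\eps>0$,
$$P\left(\max_{m_i<n\leq m_{i+1}}\frac{\|G_n\|_*}{\sqrt n}>\eps\,r(m_i)\right)\leq\frac{C\,4^i}{\eps^2\,r(m_{i-k})^2L(m_{i-k})}.$$
These probabilities are summable by (\ref{cond}), and $r_n\to+\infty$.

\noindent b) For $2^j<n\leq2^{j+1}$ take $u=u_j=2^{\lfloor\kappa j\rfloor}$. Splitting each $H_s$ at the level $u\sqrt s$, we obtain in the same way
$$\widetilde B_n\leq C+C\,2^{-j}\sum_{s=1}^{2^{j+1}}\xi_{0,s}.$$
By (\ref{xi}), the last term exceeds $\eps\,r(2^j)$ with probability at most $C/(\eps^2r(u_j)^2L(u_j))$. Each power of $2$ occurs at most $1+1/\kappa$ times among the $u_j$. So these probabilities are summable, by the condensation test applied to (\ref{S2}).
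\end{proof}

\begin{lemma}\label{mart}
Let $v>0$. For each $n$, consider a non-random set of at most $Cn^4$ pairs $(\psi,w)$, where $\psi$ is localized, $w$ is monotone with values in $[0,2]$, and $n^{-1}\sum_tw_t^2\int\psi^2f\leq v$. For each pair and each $z>0$,
\begin{equation}\label{free}
P\big(\{|S_n(\psi,w)|>z\}\cap\Omega_n\big)\leq2\exp\left(-\frac{z^2}{2v+Cn^{-\kappa}(1+z)}\right).
\end{equation}
Almost surely, for all large $n$, all the pairs satisfy $|S_n(\psi,w)|\leq4\sqrt{v\log n}$. In particular, $W_n$ and $\widetilde W_n$ are a.s.\ $O(\sqrt{\log n})$.
\end{lemma}

\begin{proof}
Freedman's inequality (\cite{Freedman}) states that a martingale $S$ started at zero, with increments bounded by $A$ and predictable variation $Q$, satisfies
$$P(|S|>z,\ Q\leq v')\leq2\exp\big(-z^2/(2v'+2Az)\big).$$
Here $A\leq Cn^{-2\kappa}$. On $\Omega_n$, summation by parts, (\ref{loc2}) and (\ref{kappa}) give
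\begin{equation}\label{var}
\left|\frac1n\sum_{t=1}^nw_t^2\int\psi^2(g_t-f)\right|\leq\frac{Ch^{-1/4}}n\max_{s\leq n}\|H_s\|_*\leq Cn^{-\kappa}.
\end{equation}
Thus $Q\leq v+Cn^{-\kappa}$ on $\Omega_n$, which proves (\ref{free}). For $z=4\sqrt{v\log n}$ the bound is $n^{-8+o(1)}$, so the second assertion follows from the Borel--Cantelli lemma and Lemma \ref{max}.

Finally, let $\Delta_n$ be a grid of mesh $n^{-4}$ in $\Delta$. By Lemma \ref{kernel} c), replacing $\Delta$ by $\Delta_n$ changes $W_n$ and $\widetilde W_n$ by $O(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{exact}
Under (A4), $W_n/\lambda_n\to1$ a.s.
\end{lemma}

\begin{proof}
Recall that $\lambda_n^2\sim\alpha\log n$. We first work along $n_k=\lfloor\varrho^k\rfloor$, for an arbitrary $\varrho>1$. Probabilities of order $n^{-c}$ are summable along this sequence.

\noindent{\it Upper bound.} Given $\eps>0$, take $\delta$ as in Lemma \ref{kernel} b). Let $\hat x$ be the point nearest to $x$ in a grid of mesh $\delta\sqrt h$ in $\Delta$. By Lemma \ref{mart}, a.s.\ for large $n$,
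$$\max_{x\in\Delta_n}|S_n(\phi_x-\phi_{\hat x})|\leq4\sqrt{\eps\log n}.$$
By (\ref{free}) with $v=1+\eps$,
$$P\Big(\Big\{\max_{\hat x}|S_n(\phi_{\hat x})|>(1+\eps)\lambda\Big\}\cap\Omega_n\Big)\leq Ch^{-1/2}h^{(1+\eps)/2+o(1)}\leq n^{-c}.$$
As $\eps$ is arbitrary, $\limsup W_{n_k}/\lambda_{n_k}\leq1$ a.s.

\noindent{\it Lower bound.} Take disjoint intervals $I_1,\ldots,I_N$ in $\Delta$, of length $2\sqrt h\log n$ and with centres $x_j$, where $N$ is of exact order $h^{-1/2}/\log n$. Then $\log N\sim\lambda^2/2$. Put $\chi_j=\phi_{x_j}\I_{I_j}$. By (\ref{loc}), $\int(\phi_{x_j}-\chi_j)^2f\to0$ uniformly in $j$. Lemma \ref{mart} gives $\max_j|S_n(\phi_{x_j}-\chi_j)|=o(\lambda)$ a.s., so it is enough to consider the $\chi_j$.

For $t\leq n$, let $A_j(t)$ be the sum of the first $t$ terms of $S_n(\chi_j)$, and let $Q_j(t)$ be its predictable variation. By (\ref{var}), on $\Omega_n$,
$$Q_j(n)=1+o(1)-\zeta_j,\qquad\text{where }\ \zeta_j=\frac1n\sum_{t=1}^n\left(\int\chi_jg_t\right)^2.$$
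For $0<s\leq1$, consider the positive martingales with mean one
$$\mathcal E_j^s(t)=\prod_{i=1}^t\frac{\exp(s\lambda\chi_j(X_i)/\sqrt n)}{E\big(\exp(s\lambda\chi_j(X_i)/\sqrt n)\mid\F_{i-1}\big)}.$$
Since $\lambda\chi_j/\sqrt n\to0$ uniformly,
\begin{equation}\label{logE}
\log\mathcal E_j^s(t)=s\lambda A_j(t)-\tfrac12\,(s^2+o(1))\,\lambda^2Q_j(t),
\end{equation}
where the $o(1)$ is bounded by a non-random null sequence.

Fix $s\in\,]1/2,1[$, and put $s'=2s-1$ and $\eta=(1-s)^2/2$. Outside an event of probability $O(N^{-\eta/4})$, the following three statements hold.
\begin{enumerate}
\item[(i)] $\mathcal E_j^1(t)\leq N^{1+\eta/2}$ for all $j$ and all $t\leq n$.
\item[(ii)] $\sum_j\mathcal E_j^{s'}(n)\leq N^{1+\eta/2}$.
\item[(iii)] $\zeta_j>N^{-\eta/4}$ for at most $N^{\eta/2}$ indices $j$.
\end{enumerate}
Statement (i) comes from Doob's inequality, and the other two from Markov's inequality. For (iii) we use $E(\zeta_j)\leq(\int\chi_j)^2\sup_yE(g_1(y)^2)\leq C/N$. On $\Omega_n$, (i) and (\ref{logE}) imply that, for all $j$ and $t\leq n$,
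\begin{equation}\label{nostop}
\log\mathcal E_j^s(t)\leq\big(s(1+\eta/2)+s-s^2+o(1)\big)\log N\leq(1-\eta)\log N.
\end{equation}

We next bound $\sum_j\mathcal E_j^s(n)$ from below. Let $\tau_j$ be the first time at which $\mathcal E_j^s$ exceeds $N^{1-\eta}$, and put
$$\Pi(t)=\prod_{j=1}^N\left(1-\tfrac14N^{\eta-1}\,\mathcal E_j^s(t\wedge\tau_j)\right).$$
In one step $\mathcal E_j^s$ is multiplied by at most $2$, so each factor is a martingale with values in $[1/2,1]$. Given $\F_{t-1}$, the $j$th factor at time $t$ is a non-increasing function of $\chi_j(X_t)$. It can thus be written as $c_j(1-\psi_j(X_t))$, where $c_j>0$ and $\psi_j$ are $\F_{t-1}$-measurable, $0\leq\psi_j\leq1$, and $\psi_j$ vanishes outside $I_j$. The intervals being disjoint,
$$E\Big(\prod_j(1-\psi_j(X_t))\,\Big|\,\F_{t-1}\Big)=1-\sum_j\int\psi_jg_t\leq\prod_j\Big(1-\int\psi_jg_t\Big).$$
Hence $\Pi$ is a supermartingale, and $E(\Pi(n))\leq\exp(-N^\eta/4)$. If (\ref{nostop}) holds and $\sum_j\mathcal E_j^s(n)\leq N/4$, then $\Pi(n)\geq\exp(-N^\eta/8)$. This has probability at most $\exp(-N^\eta/8)$.

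So, on $\Omega_n$ and outside an event of probability $O(n^{-c})$, we have (ii), (iii), (\ref{nostop}) and $\sum_j\mathcal E_j^s(n)>N/4$. The exceptional indices in (iii) contribute at most $N^{1-\eta/2}$ to this sum. Comparing with (ii), we find an index $j$ such that
$$Q_j(n)=1+o(1)\qquad\text{and}\qquad\mathcal E_j^s(n)\geq\tfrac15N^{-\eta/2}\,\mathcal E_j^{s'}(n).$$
By (\ref{logE}),
$$\frac{S_n(\chi_j)}{\lambda}\geq\frac{s+s'}2-\frac{\eta}{4(s-s')}-o(1)\geq s'.$$
Letting $s\uparrow1$, we get $\liminf W_{n_k}/\lambda_{n_k}\geq1$ a.s.

\noindent{\it Interpolation.} For $m=n_k\leq n<n_{k+1}$,
$$S_n(\phi_{x,h_n})-\sqrt{m/n}\ S_m(\phi_{x,h_m})=S_n(\phi_{x,h_n}-\phi_{x,h_m})+S_n\big(\phi_{x,h_m},\I_{]m,n]}\big).$$
Let $\eps>0$. If $\varrho$ is close enough to $1$, then (A4) and Lemma \ref{kernel} b) allow us to apply Lemma \ref{mart} with $v=\eps$ to both terms on the right, for $x\in\Delta_n$. Therefore, a.s.\ for large $n$,
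$$\big|W_n-\sqrt{m/n}\ W_m\big|\leq8\sqrt{\eps\log n}+o(1).$$
Since $\lambda_m/\lambda_n\to1$, we conclude by letting $\eps\downarrow0$ and $\varrho\downarrow1$.
\end{proof}

\begin{lemma}\label{class}
Under (\ref{C1}) and (\ref{C2}), the process (\ref{proc}) belongs to $\mathcal P_L$. For $y\in[0,T]$,
$$f(y)=\tfrac12q(y)+d^*(y),\qquad H_n(y)=-H_n(y+T)=\sum_{i\in I}\big(V_n^i(y)-V_0^i(y)\big).$$
\end{lemma}

\begin{proof}
By (\ref{C1}), $d_t$ is continuous, is supported in $\Delta$, and satisfies $|d_t|\leq q/2$. The process is a function of the present and past of the i.i.d.\ sequence $(Z_t,U_t,Y_t)$, so it is stationary and ergodic. Given the past of this sequence, $X_t$ has the density
$$g_t(y)=\big(\tfrac12q+d_t\big)(y)+\big(\tfrac12q-d_t\big)(y-T).$$
This is a function of $(Z_s)_{s<t}$, and $Z_s$ is $X_s$ modulo $T$. So $g_t$ is also the conditional density given $\F_{t-1}$. The trains are stationary and bounded, whence $E(d_t)=d^*$. This gives the formulas for $f$ and $H_n$, and only (V$_L$) remains to be checked.

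Fix $n$ and $y\in[0,T]$. Put $\nu_i=|V_n^i(y)-V_0^i(y)|/\sqrt n$, and let $\gamma_i$ be the minimum appearing in (\ref{C2}). At most two selected times contribute to $\nu_i$. A given time is a candidate with location within $\ell_i$ of $y$ with probability at most $Cp_i\ell_i/m_i$. Hence (\ref{C2}) gives
$$E(\nu_i^2)\leq C\gamma_i/L(m_i^2).$$
As $m_k'\geq2m_i$ for $k>i$, we have $\sum_i\gamma_i^{1/4}\leq1+2/(1-2^{-1/4})<14$. Put $c_i=\gamma_i^{1/4}/14$. From $0\leq V_t^i\leq m_i$, $\gamma_i\geq1/(nm_i)$ and $m_i\geq64$, we get
$$\nu_i/c_i\leq14\,m_i^{5/4}\leq m_i^2.$$
Since $\sum_ic_i<1$ and $\sum_k\nu_k$ is finite, some index $i$ satisfies $\nu_i/c_i\geq\sum_k\nu_k\geq|H_n(y)|/\sqrt n$. Consequently,
$$E\left(\frac{H_n(y)^2}n\,L\!\left(\frac{|H_n(y)|}{\sqrt n}\right)\right)\leq\sum_i\frac{E(\nu_i^2)}{c_i^2}\,L(m_i^2)\leq C\sum_i\gamma_i^{1/2}\leq C.$$
The same bound holds at $y+T$, and $H_n$ vanishes beyond $2T$.
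\end{proof}

\begin{remark}\label{band}
If (\ref{S1}) diverges, no bandwidth satisfying (A4) gives $D_n$ the almost sure rate $\eps_n=(r_n^2/n)^{2/5}$ throughout $\mathcal P_L$. To see this, take the process of Theorem \ref{test} b), with $q$ chosen so that $2q'(x)+xq''(x)\neq0$ at some $x\in\Delta$. The maximal bias on $\Delta$ is then of exact order $h_n$.

If $h_n=O(\eps_n)$, then $r_nn^{-1/2}h_n^{-1/4}\geq c\,\eps_n$, and Theorem \ref{test} b) shows that $\sup_\Delta|D_n-f|/\eps_n$ is a.s.\ unbounded. Otherwise $h_n/\eps_n\to+\infty$ along a subsequence. Along it, the stochastic error is $o(h_n)$ in probability by Theorem \ref{lawlog} a), hence a.s.\ along a further subsequence. The same conclusion follows.
\end{remark}

\begin{remark}\label{reg}
Consider the regression estimator of \cite{RN},
$$R_n(x)=\frac1{nD_n(x)}\sum_{t=1}^n\Phi(Y_t)K_{x,h_n}(X_t).$$
Assume (A1), (A2), (A3) and (H8). Suppose that $\Phi$ is bounded, that $E(\Phi(Y_t)\mid\F_{t-1},X_t)=R(X_t)$, and that $f$ and $R$ have two bounded derivatives. Then
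$$\sup_{x\in\Delta}|R_n(x)-R(x)|=O\left(h_n+\sqrt{\frac{\log n}{n\sqrt{h_n}}}\right)\quad\text{a.s.}$$
Indeed, $D_n\to f$ uniformly on $\Delta$ a.s., by Theorem \ref{test} a). The proof of Lemma \ref{mart} applies to the martingale part of $n^{-1/2}\sum_t(\Phi(Y_t)-R(x))\phi_x(X_t)$. The centred predictable part is $n^{-1/2}\int(R-R(x))\phi_xH_n$. As $(R-R(x))\phi_x/\sqrt h$ is localized, this part is at most $C\sqrt h\,n^\kappa\leq Cn^{-\kappa}$ on $\Omega_n$. Finally, $\int(R-R(x))K_{x,h}f=O(h)$ by Taylor's formula.
\end{remark}

\end{document}
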